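\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathcal Q}
\newcommand{\En}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{Bandits with Switching Costs:\\ The Leading Constant to Within a Factor of $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax regret of the $k$-armed adversarial bandit problem with unit switching costs is known to be of order $k^{1/3}(T/\ln(T/k))^{2/3}$. We study the constant in front of this rate. We prove that it is at least $(81\pi/8)^{1/3}>3.16$ whenever $k$ and $T/k$ tend to infinity, and at most $(243\pi^2/32)^{1/3}<4.22$ when $(\ln T)^{\omega(1)}\le k\le T^{1-\Omega(1)}$.

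Both bounds come from an analysis of the tradeoff between loss and switches. When the losses are bounded in mean square (with a mild bound on individual values), this analysis is asymptotically exact: for a wide range of parameters, the minimax regret with $S$ switches is
\[
\Big(\frac{\pi}{\sqrt2}+o(1)\Big)\frac{T\sqrt{k/S}}{\min\{\ln(T/S),\frac12\ln(S/k)\}}\,.
\]
The adversary hides a growing gap behind a log-correlated Gaussian process. The player runs many short sequential tests, and each switch serves two of them.
\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit problem \citep{auer}, a player picks one of $k$ actions on each of $T$ rounds, suffers the loss of that action, and learns nothing about the other losses. Changing actions is often expensive in itself. A receiver that listens to one of many channels, for instance, can judge a channel only by tuning to it, and loses data whenever it retunes. Such a player pays for every comparison between two actions, so the difficulty of his task depends on how much one switch can reveal.

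Formally, an oblivious adversary fixes $\ell_1,\dots,\ell_T:[k]\to[0,1]$. On round $t$ the player chooses $X_t\in[k]$, possibly at random, and observes $\ell_t(X_t)$. With $X_0=0$, let
\[
R_0=\sum_{t=1}^T\ell_t(X_t)-\min_{x\in[k]}\sum_{t=1}^T\ell_t(x),\qquad
M=\sum_{t=1}^T\ind{X_t\ne X_{t-1}},\qquad R=R_0+M .
\]
We write $\V(T,k)$ for the minimax value of $\E[R]$. We write $\V(T,k,S)$ for the minimax value of $\E[R_0]$ among players that never make more than $S$ switches.

With full information, switching costs do not affect the order of the regret \citep{kv}. With bandit feedback they do. \citet{adt} obtained a $T^{2/3}$ upper bound by playing in batches, and \citet{cds} proved a $T^{2/3}$ lower bound for unbounded losses. For losses in $[0,1]$, \citet{ddkp} introduced the multi-scale random walk and showed that $\V(T,k)\ge k^{1/3}T^{2/3}/(100\log_2T)$. \citet{at} showed that $\V(T,k,S)$ is $T\sqrt{k/S}$ up to logarithmic factors.

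Recently, \citet{gan} found the right power of the logarithm. He proved that, for $T\ge 2k$, the value $\V(T,k)$ lies between two universal constant multiples of
\[
\Psi(T,k)=k^{1/3}\Big(\frac{T}{\ln(T/k)}\Big)^{2/3}.
\]
This leaves the leading constant. Dyadic constructions, Pinsker's inequality and the usual regret analysis of mirror descent each give up constant factors, so that question calls for other tools on both sides.

\subsection{Our Results}

Our main result sharpens the lower bounds of \citet{ddkp} and \citet{gan} for many actions, and shows that little room remains.

\begin{theorem}\label{thm:main}
If $k\to\infty$ and $T/k\to\infty$, then
\[
\V(T,k)\ge\big((81\pi/8)^{1/3}-o(1)\big)\,\Psi(T,k),
\]
even for losses in $\{0,1\}$. If also $\ln k/\ln\ln T\to\infty$ and $k\le T^{1-c}$ for a fixed $c>0$, then
\[
\V(T,k)\le\big((243\pi^2/32)^{1/3}+o(1)\big)\,\Psi(T,k).
\]
The ratio of the two constants is $(3\pi/4)^{1/3}<4/3$.
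\end{theorem}

For a budget of $S$ switches we can say more. Throughout the paper,
\[
\eps=\sqrt{k/S},\qquad L=\min\{\ln(T/S),\ \ln(1/\eps)\}.
\]
Let $\V_2(T,k,S)$ be the analogue of $\V(T,k,S)$ for real-valued losses that satisfy
\begin{equation}\label{eq:class}
\frac1T\sum_{t=1}^T\max_x\ell_t(x)^2\le1,\qquad \max_{t,x}|\ell_t(x)|\le\ln T .
\end{equation}

\begin{theorem}\label{thm:budget}
Suppose that, for a fixed $c>0$,
\begin{equation}\label{eq:regime}
T\to\infty,\qquad L\ge c\ln T,\qquad \ln k/\ln\ln T\to\infty .
\end{equation}
Then
\[
\V_2(T,k,S)=\Big(\frac{\pi}{\sqrt2}+o(1)\Big)\frac{\eps T}{L},
\qquad
\frac{\sqrt\pi}{2}-o(1)\le\frac{\V(T,k,S)}{\eps T/L}\le\frac{\pi}{\sqrt8}+o(1).
\]
The lower bound on $\V(T,k,S)$ requires only $k,L\to\infty$.
\end{theorem}

Condition \eqref{eq:regime} holds, for example, when $k=T^x$ and $S=T^y$ with $0<x<y<1$. We obtain an exact constant only for $\V_2$. The exact constants for losses in $[0,1]$ remain open, as does the case of a fixed number of actions.

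Our lower bounds follow the plan of \citet{cds} and \citet{ddkp}: by Yao's principle it suffices to defeat deterministic players, and this is done by hiding one good action behind a shared random process. We change the process, let the gap grow with time, and control the likelihood ratios along each sample path. Our player uses two ideas of \citet{gan}, namely weighting observations by their distance from a random switch, and taking detours after large losses. In place of mirror descent it runs repeated short sequential tests, a device used for change detection by \citet{ar}.

Section~\ref{sec:loss} defines the loss sequence, Section~\ref{sec:process} studies the underlying process, and Section~\ref{sec:lower} proves the lower bounds for binary losses. Sections~\ref{sec:player} and~\ref{sec:upper} construct and analyze the player. Section~\ref{sec:ext} completes the proof of Theorem~\ref{thm:budget} and draws some consequences.

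\section{Constructing the Loss Sequence}\label{sec:loss}

In Sections~\ref{sec:loss}--\ref{sec:lower} we assume only that $k,L\to\infty$. The adversary is given in Figure~\ref{fig:adv}. Its \emph{profile} $d$ is a fixed continuous increasing function $[0,1]\to(0,\infty)$, on which implied constants may depend. In the game with switching costs, $S$ is a parameter that we choose later.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Input:} $T$, $k$, $S$ and a profile $d$.
\begin{enumerate}
\item Set $b=\lceil \eps T/(SL^3)\rceil$, $n=\lfloor T/b\rfloor$ and $B=\lceil L^3e^L\rceil$. Split the first $nb$ rounds into $n$ \emph{cells} of $b$ rounds. Set $d_s=d(s/n)$ and $\theta_s=d_s\eps/\sqrt{2L}$.
\item Draw a centered stationary Gaussian process $(G_s)$ with
\[
\Cov(G_0,G_h)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos h\omega}{\psi(\omega)}\,d\omega,
\qquad
\psi(\omega)=\frac1B+\sum_{j=1}^B\frac{2-2\cos j\omega}{j^2}.
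\]
\item Independently, draw a uniform $\chi\in[k]$ and i.i.d.\ centered Gaussians $Z_s(x)$ of variance $L^{-1/2}$.
\item Set $Y_s(x)=G_s+Z_s(x)-\theta_s\ind{x=\chi}$.
\end{enumerate}
\textbf{Output:} $\ell_t(x)=\ind{Y_s(x)>0}$ for $t$ in cell $s$, and $\ell_t\equiv0$ for $t>nb$.
\end{minipage}}
\caption{The randomized adversary.}\label{fig:adv}
\end{figure}

Evidence gathered early helps the player for longer. The increasing profile offsets this by making early evidence more expensive. The regret will be measured in units of
\[
\Gamma=\frac{\sqrt\pi}{2}\cdot\frac{\eps T}{L}.
\]
The definition of $L$ gives $e^L\max\{1,\eps T/S\}=T/S$ and $S\ge ke^{2L}$. For large $L$ it follows that
\begin{equation}\label{eq:sizes}
Se^L/4\le n\le SB,\qquad B/n\le 8L^3/S\to0,\qquad (b-1)S\le\eps T/L^3 ,
\end{equation}
and also that $nb=(1-o(1))T$ and $\ln B=(1+o(1))L$.

\section{The Stochastic Process}\label{sec:process}

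\subsection{Variance and Energy}

Two quantities play the roles that depth and width have for the multi-scale random walk. The first is the variance $v=\Var G_0$. The second is the \emph{energy} of a finitely supported sequence $w$,
\[
\En(w)=\frac1{2\pi}\int_{-\pi}^{\pi}|\widehat w|^2\psi
=\frac1B\sum_sw_s^2+\sum_{j=1}^B\frac1{j^2}\sum_s(w_{s+j}-w_s)^2 ,
\]
which measures how well a shift by $w$ can be detected.

\begin{lemma}\label{lem:var}
We have $v=\pi^{-2}\ln B+O(1)$ and $\sum_h\Cov(G_0,G_h)^2\le Bv$.
\end{lemma}
\begin{proof}
On $[0,\pi]$, the series $\sum_{j\ge1}(2-2\cos j\omega)/j^2$ equals $\pi\omega-\omega^2/2$, and its terms with $j>B$ sum to at most $4/B$. Hence $1/\psi(\omega)=1/(\pi\omega)+O(1+B^{-1}\omega^{-2})$ on $[4/B,\pi]$. Also $1/\psi\le B$ everywhere. Integrating gives the first claim. By Parseval's identity the sum in the second claim is $\frac1{2\pi}\int\psi^{-2}\le Bv$.
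\end{proof}

For $O\subseteq[n]\times[k]$, let $\Sigma_O$ be the covariance matrix of $(G_s+Z_s(x))_{(s,x)\in O}$. Write $\langle u,u'\rangle_O=u^\top\Sigma_O^{-1}u'$ for functions restricted to $O$, and $\|u\|_O$ for the associated norm.

\begin{lemma}\label{lem:energy}
For every $O$, every $u$, and every finitely supported $w\ge0$,
\begin{align*}
\|u\|_O^2&\le\En(w)+\sqrt L\sum_{(s,x)\in O}(u(s,x)-w_s)^2,\\
\En(w)&\le\frac1B\sum_sw_s^2+(1+\ln B)\sum_s|w_s^2-w_{s-1}^2| .
\end{align*}
\end{lemma}
\begin{proof}
For $z\in\mathbb R^O$ let $\bar z_s=\sum_xz(s,x)$. Then
\[
z^\top u=\sum_s\bar z_sw_s+\sum_Oz(s,x)(u(s,x)-w_s),\qquad
z^\top\Sigma_Oz=\Var\Big(\sum_s\bar z_sG_s\Big)+L^{-1/2}|z|^2 .
\]
Cauchy--Schwarz in the frequency domain gives $(\sum\bar z_sw_s)^2\le\Var(\sum\bar z_sG_s)\,\En(w)$. A second use of Cauchy--Schwarz bounds $(z^\top u)^2$ by $z^\top\Sigma_Oz$ times the right side of the first claim. Take $z=\Sigma_O^{-1}u$. For the second claim, $(w_{s+j}-w_s)^2\le|w_{s+j}^2-w_s^2|$, and the latter terms sum to at most $j\sum_s|w_s^2-w_{s-1}^2|$.
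\end{proof}

\subsection{Visits to the Threshold}

The shift $\theta_s$ changes a loss only when the process is close to zero. The next lemma says that such cells are spread evenly over the game.

\begin{lemma}\label{lem:lln}
Let $Z_1,\dots,Z_n$ be i.i.d.\ centered Gaussians of variance $L^{-1/2}$, independent of $G$, and let $J_s=\ind{0<G_s+Z_s\le\theta_s}$. Then, in probability,
\[
\max_{s\le n}\Big|\sum_{r\le s}\Big(\frac{bJ_r}{\Gamma}-\frac{d_r}{n}\Big)\Big|\to0 .
\]
\end{lemma}
\begin{proof}
Let $v'=v+L^{-1/2}$. By Lemma~\ref{lem:var}, $\E J_s=(1+o(1))\theta_s/\sqrt{2\pi v'}=(1+o(1))d_s\Gamma/T$, uniformly in $s$. The correlation $\varrho_h$ of $G+Z$ at lag $h\ne0$ satisfies $1-\varrho_h^2\ge1-v/v'=\Omega(L^{-3/2})$ and $\sum_{h\neq0}\varrho_h^2=O(B/L)$. Bounding the bivariate density by its maximum,
\[
\E[J_sJ_{s+h}]\le\frac{\theta_s\theta_{s+h}}{2\pi v'\sqrt{1-\varrho_h^2}}
\le\big(1+o(1)+O(L)\varrho_h^2\big)\,\E J_s\,\E J_{s+h}.
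\]
Fix $x\in(0,1]$ and let $X=\sum_{s\le xn}J_s$. We get $\E X^2\le\E X+(1+o(1)+O(B/n))(\E X)^2$. By \eqref{eq:sizes}, $B/n\to0$ and $\E X=\Theta(n\eps/L)\to\infty$. So $bX/\Gamma\to\int_0^xd$ in probability. Both sides are monotone in $x$ and the limit is continuous, so the convergence is uniform.
\end{proof}

\section{Analysis}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $k,L\to\infty$ and fix $\zeta>0$. Each of the following holds for the losses of Figure~\ref{fig:adv} with a suitable profile.
\begin{enumerate}
\item[(i)] Every deterministic player with $M\le S$ has $\E[R_0]\ge(1-\zeta-o(1))\Gamma$.
\item[(ii)] If $\Gamma/S\to4/3$, every deterministic player has $\E[R]\ge(2-\zeta-o(1))S$.
\end{enumerate}
\end{theorem}

We help the player by showing him $Y_s(X_t)$ on each round $t$ of cell $s$. Let $A_s$ be his first action in cell $s$, let $M_s$ count his switches on the rounds of that cell, and let $O_s$ be the set of pairs (cell, action) observed in the first $s$ cells. Let $\Q_i$ be the law given $\chi=i$. Let $\Q_0$ be the law under which no action is shifted, with expectation $\E_0$. Finally, let $\Lambda_s^i$ be the likelihood ratio of $\Q_i$ to $\Q_0$ on the observations from the first $s$ cells.

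\subsection{Evidence Requires Switching}

\begin{lemma}\label{lem:lr}
Let $K_s=\frac1{2S}\sum_{r\le s}d_r^2M_r$. There is a positive $\gamma=o(1)$, not depending on the player, such that with $\Q_0$-probability at least $1-2/k$,
\[
\frac1k\sum_{i\ne x}\Lambda_s^i\ \ge\ (1-\gamma)\,q_s\quad\text{for all $s\in[n]$ and $x\in[k]$},\qquad\text{where } q_s=e^{-(1+\gamma)K_s}.
\]
\end{lemma}
\begin{proof}
The density of the observations is the product of the conditional densities of each newly observed coordinate given the earlier ones. It therefore has the same form as if $O_s$ had been fixed in advance. With $u^i(r,x)=\theta_r\ind{x=i}$, this gives
\[
\ln\Lambda_s^i=-\langle u^i,Y\rangle_{O_s}-\tfrac12\|u^i\|_{O_s}^2 .
\]
Apply Lemma~\ref{lem:energy} to $u^i$, taking $w^i_r=\theta_r$ if $1\le r\le s$ and cell $r$ ends with action $i$, and $w^i_r=0$ otherwise. Cell $r$ contains at most $M_r$ actions other than its last one, and its last action differs from that of cell $r-1$ only if $M_r\ge1$. Since $\theta$ is increasing,
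\[
\sum_i\sum_{O_s}(u^i-w^i)^2\le2\sum_{r\le s}\theta_r^2M_r,\qquad
\sum_i\sum_r|(w^i_r)^2-(w^i_{r-1})^2|\le2\theta_n^2+2\sum_{r\le s}\theta_r^2M_r .
\]
Now $\sum_{r\le s}\theta_r^2M_r=kK_s/L$, and $\theta_n^2(n/B+\ln B)=O(k/L)$ by \eqref{eq:sizes}. Hence
\[
\tfrac12\sum_i\|u^i\|^2_{O_s}\le(1+o(1))\,kK_s+O(k/L).
\]

Next let $u=\sum_iu^i$, so that $u(r,x)=\theta_r$. Lemma~\ref{lem:energy} with $w_r=\theta_r\ind{1\le r\le n}$ gives $\|u\|_{O_s}^2=O(k/L)$. Both $\exp(\langle u,Y\rangle_{O_s}-\frac12\|u\|_{O_s}^2)$ and $\frac1k\sum_i\Lambda_s^i$ are likelihood ratios, hence nonnegative $\Q_0$-martingales of mean one. By the maximal inequality, with probability at least $1-2/k$ neither ever exceeds $k$. On this event $\langle u,Y\rangle_{O_s}\le\ln k+O(k/L)$ and $\ln\Lambda_s^x\le2\ln k$, so
\[
\frac1{k-1}\sum_{i\ne x}\ln\Lambda_s^i\ge-(1+o(1))K_s-o(1).
\]
The lemma follows from the inequality of arithmetic and geometric means.
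\end{proof}

\subsection{Regret Lower Bound}

\begin{lemma}\label{lem:reg}
Every deterministic player satisfies
\[
\E[R_0]\ge\E_0\Big[\frac\Gamma n\sum_sd_sq_s\Big]-(b-1)\E[M]-o(\Gamma),\qquad
\E[M]\ge\E_0\Big[\sum_sM_sq_s\Big]-o(S).
\]
\end{lemma}
\begin{proof}
Playing $A_s$ throughout each cell $s$ would raise the total loss by at most $(b-1)M$. Condition on $G$, $\chi$ and the cells before $s$. If $A_s\ne\chi$, then $Z_s(A_s)$ and $Z_s(\chi)$ have the same conditional law. So the expected loss of $A_s$ on a round of cell $s$ exceeds that of $\chi$ by
\[
\Pr\big(A_s\ne\chi,\ 0<Y_s(A_s)\le\theta_s\big)=\E_0\Big[J_s\cdot\frac1k\sum_{i\ne A_s}\Lambda_s^i\Big],
\]
where $J_s=\ind{0<Y_s(A_s)\le\theta_s}$. Under $\Q_0$ the variables $Z_s(A_s)$ are i.i.d.\ and independent of $G$, so Lemma~\ref{lem:lln} applies to these $J_s$. As $q_s$ is nonincreasing and lies in $[0,1]$, summation by parts gives $b\sum J_sq_s\ge\frac\Gamma n\sum d_sq_s-o(\Gamma)$ with probability $1-o(1)$. Restrict the expectation to this event and to the event of Lemma~\ref{lem:lr}. Since $\frac1n\sum d_sq_s\le d(1)$, the first claim follows.

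Similarly, $\E[M]\ge\E_0[\sum_sM_s\frac1k\sum_i\Lambda_s^i]$. The second claim follows from Lemma~\ref{lem:lr}, because $\sum_sM_sq_s\le2Sd(0)^{-2}\sum_s(K_s-K_{s-1})e^{-K_s}\le2Sd(0)^{-2}$ on every path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a small $\alpha>0$ and assume that $n\ge1/\alpha$.

(i) Take $d(x)=(1+\alpha-x)^{-1/2}$. Then
\[
\frac1n\sum_sK_s=\frac1{2S}\sum_rM_r\,d_r^2\Big(1-\frac{r-1}n\Big)\le\frac12 .
\]
Comparing arithmetic and geometric means, $\frac1n\sum d_sq_s\ge\exp(\int_0^1\ln d-\frac12-o(1))$. The integral tends to $\frac12$ as $\alpha\to0$. Lemma~\ref{lem:reg} and \eqref{eq:sizes} give the claim.

(ii) Take $d(x)=(1+\alpha-x)^{-1/3}$. Here $\eps T/S=\Theta(L)$, so eventually $b=1$. Thus $M_s\le1$ and $q_s=(1-o(1))q_{s-1}$. Let $V_s=\frac\Gamma n\sum_{r>s}d_r$. Then
\[
V_s\le\Gamma\int_{s/n}^{1+\alpha}(1+\alpha-x)^{-1/3}dx=\frac{3\Gamma}{2d_s^2}=(1+o(1))\frac{2S}{d_s^2}.
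\]
Since $q_{s-1}-q_s\le(1+\gamma)q_{s-1}d_s^2M_s/(2S)$, we obtain
\[
V_{s-1}q_{s-1}-V_sq_s=\frac{\Gamma d_s}{n}q_{s-1}+V_s(q_{s-1}-q_s)\le(1+o(1))\Big(\frac{\Gamma d_s}n+M_s\Big)q_s .
\]
The left side sums to $V_0$, so $\E[R]\ge V_0-o(S)$ by Lemma~\ref{lem:reg}. Finally $V_0/S\to\frac43\int_0^1d$, which tends to $2$ as $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of the lower bounds on $\V(T,k,S)$ and $\V(T,k)$]
Averaging over the player's random bits extends Theorem~\ref{thm:lower} to randomized players, and some realization of the losses is at least as bad as the average. Part (i) then gives the bound on $\V(T,k,S)$. For Theorem~\ref{thm:main}, set $S=\lceil\frac12(81\pi/8)^{1/3}\Psi(T,k)\rceil$. Then $L=(\frac13+o(1))\ln(T/k)$ and $\Gamma/S\to(3\sqrt\pi/2)/(9\sqrt\pi/8)=4/3$, so part (ii) applies.
\end{proof}

\section{Constructing the Player}\label{sec:player}

\begin{theorem}\label{thm:upper}
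Under \eqref{eq:regime}, there is a player with $M\le S$ such that $\E[R_0]\le(\pi/\sqrt2+o(1))\,\eps T/L$ on every sequence satisfying \eqref{eq:class}.
\end{theorem}

In this section and the next, we reuse the letters introduced in Sections~\ref{sec:loss}--\ref{sec:lower}. Fix $0<\delta<\min\{c,1\}/10$ and let $\lam=\lceil\ln T\rceil$. All estimates are uniform over loss sequences, and implied constants may depend on $\delta$ and $c$. The notation $\tO$ hides powers of $\lam$. A quantity is \emph{negligible} if it is at most $\lam^{-\omega(1)}$. By \eqref{eq:regime}, every fixed positive power of $1/k$, $\eps$ or $1/T$ is negligible. \emph{With high probability} means with probability $1-O(T^{-3})$.

Set
\[
a=\big\lceil T^\delta\max\{1,\eps T/S\}\big\rceil,\quad
B=\lfloor e^LT^{-3\delta}\rfloor,\quad
P=\lam^{16},\quad
n=\Big\lfloor\frac{S}{(\lam+11)P}\Big\rfloor,\quad N=nP .
\]
Thus $N=(1-o(1))S/\lam$. The game is divided into $P$ \emph{epochs} of $n$ \emph{blocks} each. In every block, an ordered pair of distinct rounds is chosen uniformly at random and \emph{reserved}. The remaining \emph{free} rounds of the block are divided, in order, into $W$ \emph{windows}. A window consists of $\lam$ \emph{slots}, a slot of $B\lceil T^\delta\rceil$ \emph{atoms}, and an atom of $a$ rounds.

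We take $W$ to be the least integer for which the blocks cover all $T$ rounds, and pad the game with zero losses. A window has $O(\lam T^{1-\delta}/S)$ rounds, so $W=\Omega(T^\delta)$ and the padded game has $(1+o(1))T$ rounds.

\subsection{Proxies}

The reserved rounds are used to replace the actions by \emph{proxies}, none of which is very bad. This will make exploration almost free, apart from the switches. We need the Exp3-SIX algorithm of \citet{neu}, and we include a proof of the form that we use.

\begin{lemma}\label{lem:six}
Consider $j$ actions and $n$ steps, where $j\lam\le n\le T$, with a fixed table of losses in $[-\lam,\lam]$. There is a bandit algorithm whose regret is, with high probability, $O(\lam^{3/2}\sqrt{jn})$ on all intervals of steps simultaneously.
\end{lemma}
\begin{proof}
Rescale the losses to $[0,1]$ and let $\eta=\sqrt{\lam/(jn)}$. Starting from the uniform distribution, draw $I_t\sim w_t$ and set $\hat\ell_t(x)=\ell_t(x)\ind{I_t=x}/(w_t(x)+\eta)$. To obtain $w_{t+1}$, normalize $w_te^{-\eta\hat\ell_t}$ and mix in the uniform distribution with weight $1/n$. All weights are at least $1/(jn)$, so telescoping $\ln w_t(i)$ over an interval gives
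\[
\sum_t\big(\langle w_t,\hat\ell_t\rangle-\hat\ell_t(i)\big)\le\frac{\ln(jn)+2}{\eta}+\frac\eta2\sum_{t,x}\hat\ell_t(x).
\]
Also $\ell_t(I_t)=\langle w_t,\hat\ell_t\rangle+\eta\sum_x\hat\ell_t(x)$. From $z/(1+z)\le\ln(1+z)$ we get $e^{\eta\hat\ell_t(x)}\le1+\eta\ell_t(x)\ind{I_t=x}/w_t(x)$. By Markov's inequality, with high probability $\sum_t(\hat\ell_t(x)-\ell_t(x))\le7\lam/\eta$ for all $x$ and all intervals. Together these bound the rescaled regret by $O(\lam/\eta+\eta jn+j\lam)$.
\end{proof}

Let
\[
\Delta=\lam^2\sqrt{kn}/N=\Theta(\lam^{-11/2}\eps).
\]
Each proxy $i\in\{0,\dots,k\}$ names one action at the start of each block, and to play a proxy is to play that action. Proxy $0$ follows Lemma~\ref{lem:six} on all $k$ actions, with one step per block and a restart in each epoch. It is played on the first reserved round, and the loss $y_1$ seen there is its feedback. On the second reserved round we play a uniformly random proxy $J\in[k]$ and see a loss $y_2$.

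In each epoch, proxy $i\in[k]$ names action $i$ until the sum of $(k\ind{J=i}y_2-y_1)/N$ over the completed blocks of that epoch exceeds $(P+2)\Delta$. It then \emph{retires}, and copies proxy $0$ for the rest of the epoch.

Let $F_p(i)$ be $1/P$ times the average loss of proxy $i$ on the free rounds of epoch $p$. Let $\ell^*$ be the average loss of the best action in the padded game. By the end of epoch $p$ the player knows
\[
v_p=\frac1{\lam P}+\frac1N\sum_{\text{blocks of epoch }p}y_2^2\ \in\ \Big[\frac1{\lam P},\frac{2\lam^2}{P}\Big].
\]

\begin{lemma}\label{lem:proxy}
With high probability, the following hold for all $i$ and $p$.
\begin{enumerate}
\item[(a)] $-2\Delta\le F_p(i)-F_p(0)\le2P\Delta$.
\item[(b)] $\min_{0\le j\le k}\sum_pF_p(j)\le\ell^*+\tO(\eps/\sqrt k)$.
\item[(c)] The mean square loss of proxies $1,\dots,k$ on the free rounds of epoch $p$ is at most $Pv_p$, and $\sum_pv_p\le1+2/\lam$.
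\end{enumerate}
Moreover, the expected total loss on the reserved rounds is at most $2N(\ell^*+\tO(\eps))$.
\end{lemma}
\begin{proof}
Given the earlier blocks, the loss of a proxy or action on a reserved round is unbiased for its mean over the whole block. So is its mean over the free rounds, and the same is true of squared losses. By Azuma's inequality, with high probability the sums of these quantities over any interval of blocks in an epoch differ by $\tO(\sqrt n)$. After division by $N$ this is $\tO(\eps/\sqrt k)$. Together with \eqref{eq:class} this proves (c), and it lets us argue about (a) and (b) using means over whole blocks, divided by $N$.

In these units, Lemma~\ref{lem:six} shows that proxy $0$ loses at most $\Delta$ more than any action, on any interval within an epoch. The terms $k\ind{J=i}y_2-y_1$ are unbiased for the difference between proxies $i$ and $0$. They have size $O(k\lam)$ and conditional variance $O(k\lam^2)$. By Freedman's inequality, with high probability every sum used in the retirement rule is within $\Delta$ of the true difference. So over an epoch this difference lies between $-\Delta$ and $(P+3)\Delta+2\lam/N$, which gives (a).

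If the proxy of the best action never retires, (b) is immediate. If it does retire, proxy $0$ has gained at least $(P+1)\Delta$ on the best action in that epoch. It gives back at most $\Delta$ in the rest of the epoch and at most $\Delta$ in each other epoch, so (b) holds with $j=0$. Finally, these bounds show that every proxy has average loss at most $\ell^*+\tO(\eps)$, which gives the last claim.
\end{proof}

Since $N/T$ is negligible, the reserved rounds contribute $o(\eps T/L)$ to the regret. Nothing that happens on them depends on the play in the free rounds. \emph{From now on we condition on all the randomness used in this subsection and assume that (a)--(c) hold.} What remains is an oblivious game on the free rounds, whose actions are the proxies. Let $*$ be a proxy that minimizes $\sum_pF_p(i)$. The \emph{excess} of a strategy is its expected average loss on the free rounds minus $\sum_pF_p(*)$.

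\subsection{Comparisons and Detours}

Let $f_i(t)$ be the mean loss of proxy $i$ on atom $t$. To \emph{compare} $i$ with $j$ in a window of $A$ atoms, choose independently in each slot $q$ a uniform atom $\tau_q$, excluding the first and last $B$ atoms of the slot. Start with $i$ or $j$ according to a fair coin, and change to the other proxy at the start of each $\tau_q$. Let $z_t=1$ on atoms where $i$ is played and $z_t=-1$ on the others, and let $y_t$ be the observed mean loss. The result of the comparison is
\[
C=\sum_t\Big(w_t-\E w_t+\frac2A\Big)z_ty_t,\qquad w_t=\frac1\lam\sum_{q=1}^{\lam}\kappa(t-\tau_q).
\]
Here $\kappa(u)=(1/|u|-1/B)/c_B$ for $0<|u|<B$ and $\kappa(u)=0$ otherwise. The constant $c_B=\ln B+O(1)$ is chosen so that $\sum_{u>0}\kappa(u)=1$. This is a version of the estimator of \citet{gan}, with the dyadic weights replaced by a tapered Hilbert kernel.

\begin{lemma}\label{lem:compare}
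Let $g=(f_i+f_j)/2$, and let $\|\cdot\|$ denote the root mean square over the window. Then $\E y_t=g(t)$, $|C|\le3\lam$, $\E C$ is the mean of $f_i-f_j$ over the window, and
\[
\sqrt{\E C^2}\le(1+o(1))\frac{\pi\|g\|}{\sqrt\lam\,\ln B}+2\|f_i-f_j\|+O(\lam T^{-\delta}).
\]
\end{lemma}
\begin{proof}
We have $z_ty_t=z_tg(t)+\frac12(f_i-f_j)(t)$, and $z_t$ has mean zero given the $\tau_q$. This gives both expectations. Next, $\sum_tw_t=2$ and $\E w_t\le(1+O(T^{-\delta}))\,2/A$, so $\sum_t|\E w_t-2/A|=O(T^{-\delta})$. Hence $|C|\le3\lam$ and
\[
C=\pm\frac1\lam\sum_q(-1)^q\xi_q+\frac12\sum_tw_t(f_i-f_j)(t)+O(\lam T^{-\delta}),
\]
where $\xi_q=\sum_{u>0}\kappa(u)\big(g(\tau_q+u)-g(\tau_q-u)\big)$. By Jensen's inequality the middle term has second moment at most $2\|f_i-f_j\|^2$.

The $\xi_q$ are independent, and their means are $O(\lam T^{-\delta})$ by telescoping. The convolution that defines $\xi_q$ has a Fourier multiplier of modulus $c_B^{-1}|2\sum_{0<u<B}(1-u/B)\sin(u\omega)/u|$. Inside the absolute value is a Fej\'er mean of the function $\pi-\omega$ on $(0,2\pi)$, so the modulus is at most $\pi/c_B$. Parseval's identity, applied in each slot, gives $\sum_q\E\xi_q^2\le(1+o(1))\lam\pi^2\|g\|^2/c_B^2$.
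\end{proof}

Comparisons are accurate when the proxies are close to one another. When they are not, the detours of \citet{gan} earn a large profit. Let $\bar f=\frac1k\sum_{i=1}^kf_i$, and let $D^2$ be the average of $(f_i(t)-\bar f(t))^2$ over all $i\in[k]$ and all atoms $t$.

The \emph{detour strategy} plays a uniformly random proxy $I\in[k]$, with the following exception. In each block it picks a uniform atom and a uniform round $t$ in that atom. After round $t$, with probability $(\ell_t(I)+\lam)/(2\lam)$, it plays a fresh uniform proxy from $[k]$ for the rest of the atom.

\begin{lemma}\label{lem:detour}
Let $\gamma=T^{-\delta/2}\min\{1,\eps T/S\}$. Then $\gamma$ times the excess of the detour strategy is at most $\tO(T^{-\delta/2}\eps)-\Omega(T^{\delta/2}D^2\eps/\lam^2)$.
\end{lemma}
\begin{proof}
Without detours the excess is $\tO(\eps)$, by Lemma~\ref{lem:proxy}(a). In a chosen atom $u$, the expected saving is
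\[
\frac1{2\lam a}\sum_{t<t'\text{ in }u}\Cov_I\big(\ell_t(I),\ell_{t'}(I)\big)\ge\frac{a\Var_If_I(u)-\lam^2}{4\lam}.
\]
The total saving is therefore at least $N(aD^2-\lam^2)/(4\lam)$. Now use $N=\Theta(S/\lam)$, $\gamma aS/T\ge T^{\delta/2}\eps$ and $\gamma S/T\le T^{-\delta/2}\eps$.
\end{proof}

\subsection{Sequential Tests}

The player follows the detour strategy with probability $\gamma$, and otherwise follows the \emph{testing strategy} of Figure~\ref{fig:player}. Its parameters are
\begin{gather*}
U=(1+2\delta)\frac{\pi\eps}{\sqrt2\,\ln B},\qquad \rho=\lam^3,\qquad m=\lceil(1+\delta)k/\rho\rceil,\qquad h=\lam^{-4},\\
U_p=U\Big(1+\delta-\sum_{r\le p}v_r\Big)^{1/2},\qquad \mu_p=\ln\frac{U_{p-1}}{U_p},\qquad s_p^2=\frac{U^2v_p}{\rho}.
\end{gather*}
By Lemma~\ref{lem:proxy}(c), $U_p=\Theta(U)=\Theta(\eps/\lam)$. (Outside the event of that lemma, if $\mu_p$ is undefined, the player follows proxy $0$ from then on.) One may think of $U_p$ as the excess that the player can still afford after epoch $p$ if he has not yet found the best proxy.

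\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
Let $\W_0$ consist of proxy $0$ and a uniform sample of $\lceil\sqrt k\rceil$ others. Each proxy in $[k]$ is \emph{idle}, \emph{active} or \emph{promoted}, and all start idle. The \emph{watch list} consists of $\W_0$ and the promoted proxies. In epoch $p=1,\dots,P$:
\begin{enumerate}
\item Draw independent mean-one exponentials $\vartheta_p(i)$, $i\in[k]$. Each idle $i$ with $\vartheta_p(i)\le h$ becomes active, with score $-\vartheta_p(i)$.
\item If more than $m$ proxies are active, or the watch list has more than $k/P^2$ members, declare \emph{overflow} and play proxy $0$ for the rest of the game. Otherwise pad the active set to a set $\T\subseteq[k]$ of size $m$.
\item In each block choose three distinct windows at random. In the first, compare independent uniform $I,J\in\T$ and set
\[
V(i)=\frac{m}{2N}\,C\,\big(\ind{I=i}-\ind{J=i}\big).
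\]
In the second play a uniform member of $\T$, and in the third a uniform member of $\W_0$. On all other windows follow Lemma~\ref{lem:six} on the watch list, restarted in this epoch, with one step per block and the mean loss on these windows as feedback.
\item Let $\hat F$ be $1/N$ times the sum of the mean losses in the second windows. Let $\hat\beta$ be the minimum, over $j\in\W_0$, of $|\W_0|/N$ times the sum of the mean losses in the third windows given to $j$. For active $i$, with sums over the blocks of the epoch and fresh standard Gaussians $Z(i)$, set
\[
\hat Q(i)=\sum V(i)^2,\qquad
\hat r_p(i)=\hat\beta-\hat F-\sum V(i)+Z(i)\sqrt{(s_p^2-\hat Q(i))^+}.
\]
\item Add $\hat r_p(i)/U_{p-1}-\mu_p$ to the score of each active $i$. Say that $i$ is \emph{flagged} if $\hat Q(i)>(1-\delta/2)s_p^2$. Promote $i$ permanently if it is flagged or its score exceeds $1/\lam$. Otherwise make it idle if its score is at most $0$.
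\end{enumerate}
\end{minipage}}
\caption{The testing strategy.}\label{fig:player}
\end{figure}

In each block there is at most one switch at the start, four for the reserved rounds, six for entering and leaving the three windows, and $\lam$ inside the comparison. The detour strategy uses fewer. So $M\le(\lam+11)N\le S$ always.

\section{Analysis of the Player}\label{sec:upper}

Let $\beta_p=\min_{j\in\W_0}F_p(j)$ and $r_p(i)=\beta_p-F_p(i)$. By Lemma~\ref{lem:proxy}(a), $r_p(i)\le2\Delta=o(hU)$ and $|r_p(i)|=\tO(\eps)$.

Until the proof of Theorem~\ref{thm:upper}, assume that $D^2\le T^{-\delta/4}$. Call $i\in[k]$ \emph{typical} if $r_p(i)\le0$ for all $p$ and the mean square of $f_i-\bar f$ over the game is at most $T^{-\delta/8}$. In each epoch, the expected number of proxies that beat the whole sample is at most $\sqrt k$. So the expected fraction of atypical proxies is at most $P/\sqrt k+T^{-\delta/8}$. Outside an event of negligible probability this fraction is negligible, and we condition on such a sample $\W_0$.

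\subsection{The Estimates Are Nearly Gaussian}

Condition on the history through step 2 of epoch $p$, with no overflow. Let $Q(i)=\E\hat Q(i)$, and call an active proxy \emph{regular} if $Q(i)\le(1-\delta/4)s_p^2$.

\begin{lemma}\label{lem:gauss}
Except with negligible probability, a given active proxy is flagged if it is not regular, and is not flagged if it is typical. For any one or two regular proxies, the joint law of the $\hat r_p(i)$ is within negligible total variation distance of independent $N(r_p(i),s_p^2)$ variables.
\end{lemma}
\begin{proof}
The vectors $V$ of different blocks are independent. We have $s_p\ge\eps\lam^{-O(1)}$, $|V(i)|=\tO(\eps^2)$ and $Q(i)=\tO(\eps^2)$. Thus $\Var\hat Q(i)=\tO(\eps^6)$, and $|\hat Q(i)-Q(i)|\le\eps^{5/2}$ except with negligible probability. This settles the claim about proxies that are not regular.

Let $i$ be typical. In epoch $p$, the mean square of $f_i-\bar f$ is at most $PT^{-\delta/8}$, and that of $f_j-\bar f$, averaged over $j\in\T$, is at most $(k/m)PD^2$. Both are negligible. The mean square of $\bar f$ is at most $Pv_p$, by Lemma~\ref{lem:proxy}(c), and $Pv_p\ge1/\lam$. Lemma~\ref{lem:compare} and Minkowski's inequality give
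\[
Q(i)\le(1+o(1))\;n\cdot\frac{m^2}{4N^2}\cdot\frac2m\cdot\frac{\pi^2Pv_p}{\lam\ln^2B}
=(1+o(1))\frac{1+\delta}{(1+2\delta)^2}\,s_p^2\le(1-\delta)s_p^2 .
\]
This settles the claim about typical proxies.

Now let $\bar F$ be the average of $F_p$ over $\T$. By Lemma~\ref{lem:compare}, $\sum\E V(i)=F_p(i)-\bar F$. By Bernstein's inequality, with high probability $|\hat F-\bar F|+|\hat\beta-\beta_p|=\tO(\eps k^{-1/4})$. For regular $i$, consider
\[
\beta_p-\bar F-\sum V(i)+Z(i)\sqrt{s_p^2-Q(i)} .
\]
This variable has mean $r_p(i)$, and its Gaussian term has variance at least $\delta s_p^2/4$. Conditioning on everything except the $Z(i)$ shows that using it in place of $\hat r_p(i)$, for one or two proxies, changes the law negligibly in total variation.

For two regular proxies $i\ne j$, both $\sum(\E V(i))^2$ and $\sum\E|V(i)V(j)|$ are $\tO(1/N)=\tO(\eps^2/k)$. So the covariance matrix of the two variables, divided by $s_p^2$, differs negligibly from the identity. Finally, the indicator of any Borel set, once averaged over the Gaussian terms, has third derivatives $O(s_p^{-3})$. Replace the vectors $(V(i),V(j))$, one block at a time, by Gaussian vectors with the same mean and covariance. By Taylor's theorem (Lindeberg's method), the probability of the set changes in total by $O(s_p^{-3})\cdot\tO(\eps^2)\cdot(Q(i)+Q(j))=\tO(\eps)$.
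\end{proof}

\subsection{Few Tests Run at Once}

The next identity, a relative of the ballot theorem, lets us handle gaps that vary arbitrarily between epochs. Fix real numbers $x_1,\dots,x_P$, and let $\vartheta_1,\dots,\vartheta_P$ be independent mean-one exponentials. After epoch $p\ge j$, \emph{ticket} $j$ has \emph{value} $x_j+\dots+x_p-\vartheta_j$. It is \emph{live} if its value was positive after each of the epochs $j,\dots,p$. Let $H_0=0$ and $H_p=(H_{p-1}+x_p)^+$, which is the CUSUM statistic of \citet{page}.

\begin{lemma}\label{lem:ticket}
For $y\ge0$, the probability that no live ticket has value above $y$ after epoch $p$ is $e^{-(H_p-y)^+}$.
\end{lemma}
\begin{proof}
Let $\sigma_j=x_1+\dots+x_j$ and $b_j=\min\{\sigma_j,\dots,\sigma_p,\sigma_p-y\}$, for $0\le j\le p$. Ticket $j$ is live with value above $y$ exactly when $\vartheta_j<b_j-\sigma_{j-1}$. Since $(b_j-\sigma_{j-1})^+=b_j-b_{j-1}$, the required probability is $e^{-(b_p-b_0)}$. As $H_p=\sigma_p-\min_{0\le j\le p}\sigma_j$, we have $b_p-b_0=(H_p-y)^+$.
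\end{proof}

To apply the lemma, let $\tilde r_p(i)=\hat r_p(i)$ if there has been no overflow and $i$ is active and regular in epoch $p$. Otherwise let $\tilde r_p(i)$ be a fresh $N(r_p(i),s_p^2)$ variable. Give proxy $i$ the tickets defined by $\vartheta_p(i)$ and
\[
x_p(i)=\tilde r_p(i)/U_{p-1}-\mu_p .
\]
In the \emph{ideal model}, all the $\vartheta_p(i)$ and $\tilde r_p(i)$ are independent, and $\tilde r_p(i)\sim N(r_p(i),s_p^2)$. We use two facts.

\begin{enumerate}
\item[(A)] For any one or two proxies, the joint law of these variables is within negligible total variation distance of the ideal model. This follows by applying Lemma~\ref{lem:gauss} in each of the $P$ epochs in turn.
\item[(B)] For each $i$, except with negligible probability, the following holds until overflow or the promotion of $i$, unless $i$ has just been flagged. After the update in step 5, $i$ has a positive score exactly when it has a live ticket, and this score is the largest value of a live ticket.
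\end{enumerate}

To see (B), note that $r_p(i)=o(hU)$ and $\lam s_p=o(hU)$. So, except with negligible probability, $x_p(i)\le h$ for all $p$, and $i$ is flagged whenever it is active and not regular. Now use induction on $p$. If $i$ was idle, its new ticket is live exactly when $\vartheta_p(i)<x_p(i)$, and in that case step 1 activated it. If $i$ already had a positive score, the new ticket is worth less than the best old one.

\begin{lemma}\label{lem:overflow}
Overflow has negligible probability.
\end{lemma}
\begin{proof}
We have $\mu_p=-\frac12\ln(1-U^2v_p/U_{p-1}^2)\ge\rho s_p^2/(2U_{p-1}^2)$. So in the ideal model, a typical proxy has $\E e^{\rho x_p}\le1$. Since $H_p=\max_{0\le j\le p}(x_{j+1}+\dots+x_p)$, the maximal inequality for the reversed sequence gives $\Pr(H_p>y)\le e^{-\rho y}$. By Lemma~\ref{lem:ticket}, the proxy has a live ticket after epoch $p$ with probability at most $\E H_p\le1/\rho$. The probability that it ever has one of value above $1/\lam$ is at most $Pe^{-\lam^2}$.

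By (A), (B) and Lemma~\ref{lem:gauss}, the expected fraction of proxies that are atypical, are ever promoted, or violate (B) is negligible. By Markov's inequality this fraction is at most $1/(2P^2)$, except with negligible probability. In that case the watch list is never too large.

Any other proxy that is active in epoch $p$ has a live ticket after epoch $p-1$ or has $\vartheta_p(i)\le h$. By (A), for typical proxies these events have probability at most $1/\rho+h$ plus a negligible term, which is $(1+o(1))/\rho$, and their pairwise covariances are negligible. By Chebyshev's inequality, more than $(1+\delta/2)k/\rho$ of them occur only with negligible probability. A union bound over the epochs completes the proof.
\end{proof}

\subsection{Regret Upper Bound}

\begin{lemma}\label{lem:potential}
Let $\phi(y)=e^{-(y-1/\lam)^+}$. Fix $i\in[k]$, and let $r_p^+$ and $r_p^-$ be the positive and negative parts of $r_p(i)$. In the ideal model,
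\[
\sum_p\E\big[\phi(H_{p-1})\,r_p^+-r_p^-\big]\le(1+o(1))\,U_0 .
\]
\end{lemma}
\begin{proof}
For real $y$ let $\Phi(y)=\int_y^\infty\phi(z-h)\,dz$. Then $\Phi(0)=1+1/\lam+h$, the derivative $\Phi'$ is $1$-Lipschitz, and $0\le-\Phi'\le\min\{1,\Phi\}$. Consequently
\[
\Phi(y-\mu)\le e^\mu\Phi(y)\quad(\mu\ge0),\qquad
\Phi(y+u)\le\Phi(y)-\phi(y)u^++u^-\quad(u\le h).
\]
We use $H_p\ge H_{p-1}+x_p$ and the first inequality, then average over the Gaussian noise, and then use the second inequality:
\begin{align*}
U_p\,\E\Phi(H_p)&\le U_{p-1}\,\E\Phi\big(H_{p-1}+\tilde r_p(i)/U_{p-1}\big)\\
&\le U_{p-1}\,\E\Phi\big(H_{p-1}+r_p(i)/U_{p-1}\big)+\frac{s_p^2}{2U_{p-1}}\\
&\le U_{p-1}\,\E\Phi(H_{p-1})-\E\big[\phi(H_{p-1})r_p^+-r_p^-\big]+\frac{s_p^2}{2U_{p-1}} .
\end{align*}
Sum over $p$, and note that $\Phi\ge0$ and $\sum_ps_p^2/U_{p-1}=O(U/\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
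We first bound the excess of the testing strategy, with no assumption on $D$. The three special windows make up a fraction $O(T^{-\delta})$ of each block. In each of them, the expected loss is that of a mixture of proxies that is fixed throughout the epoch. By Lemma~\ref{lem:proxy}(a), they contribute $\tO(T^{-\delta}\eps)=o(U)$ to the excess.

On the other windows, the watch list has at most $k/P^2$ members. So by Lemma~\ref{lem:six} the expected loss in epoch $p$, in the units of $F_p$, exceeds the least $F_p$ on the list by at most $\Delta/P$. These errors sum to $\Delta=o(U)$. In particular, by Lemma~\ref{lem:proxy}(a), the excess is always $\tO(\eps)$, and events of negligible probability contribute $o(U)$.

If $D^2>T^{-\delta/4}$, Lemma~\ref{lem:detour} shows that the mixture of the two strategies has negative excess for large $T$.

Suppose that $D^2\le T^{-\delta/4}$. The detour strategy contributes at most $o(U)$, and by Lemma~\ref{lem:overflow} so does overflow. If $*=0$, then $*$ is always on the watch list and the excess is at most $o(U)$. Otherwise, the least $F_p$ on the watch list exceeds $F_p(*)$ by at most
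\[
r_p(*)^+\,\ind{*\text{ is not promoted before epoch }p}-r_p(*)^- .
\]
By (A), (B) and Lemma~\ref{lem:ticket} with $y=1/\lam$, the event in the indicator has probability at most the ideal value of $\E\phi(H_{p-1})$, plus a negligible term. Lemma~\ref{lem:potential} now bounds the excess by $(1+o(1))U_0$.

We add the reserved rounds and the event that Lemma~\ref{lem:proxy} fails, and use $\ln B\ge(1-3\delta/c)L-1$. This gives
\[
\E[R_0]\le(1+o(1))\,\frac{(1+2\delta)\sqrt{1+\delta}}{1-3\delta/c}\cdot\frac{\pi}{\sqrt2}\cdot\frac{\eps T}{L}.
\]
Since $\delta$ can be arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:budget}]
The bound on $\V_2$ is Theorem~\ref{thm:upper}. If $\ell$ takes values in $[0,1]$, then $2\ell-1$ satisfies \eqref{eq:class}. This gives the constant $\pi/\sqrt8$ for $\V(T,k,S)$.

For Theorem~\ref{thm:main}, take $S=\lceil(9\pi^2/32)^{1/3}\Psi(T,k)\rceil$. Then $L=(\frac13+o(1))\ln(T/k)$, so \eqref{eq:regime} holds with $c/4$ in place of $c$, and $\frac{\pi}{\sqrt8}\eps T/L=(2+o(1))S$. Hence $\V(T,k)\le\V(T,k,S)+S\le(3+o(1))S$.
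\end{proof}

\section{Extensions and Implications}\label{sec:ext}

\subsection{Losses Bounded in Mean Square}

If we omit the thresholding in Figure~\ref{fig:adv}, the adversary matches the player exactly.

\begin{proof}[Proof of the lower bound on $\V_2$ in Theorem~\ref{thm:budget}]
We return to the notation of Sections~\ref{sec:loss}--\ref{sec:lower}, and take $d(x)=(1+\alpha-x)^{-1/2}$. For $t$ in cell $s$, set
\[
\ell_t(x)=Y_s(x)/(\sqrt v+L^{1/3}).
\]
Under \eqref{eq:regime}, with probability $1-T^{-\omega(1)}$,
\[
\max_{s,x}|Z_s(x)|\le\tfrac12L^{1/3},\qquad \max_s|G_s|\le\tfrac12\sqrt v\,\ln T,\qquad \sum_sG_s^2\le n(\sqrt v+1)^2 .
\]
The first two are Gaussian tail bounds. The third fails with probability at most $e^{-n/(2B)}$, by Gaussian concentration, since the covariance matrix of $G$ has norm at most $B$. These three inequalities imply \eqref{eq:class}. By Cauchy--Schwarz, conditioning on them changes the expected regret by $o(1)$, so we may work with the unconditioned law.

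Playing $A_s$ throughout each cell changes the expected loss by at most $2(b-1)S\ln T+o(1)=o(\eps T/L)$. On a round of cell $s$, the expected loss of $A_s$ exceeds that of $\chi$ by
\[
\frac{\theta_s}{\sqrt v+L^{1/3}}\,\Pr(A_s\ne\chi)=(1+o(1))\frac{\pi\eps}{\sqrt2\,L}\,d_s\,\Pr(A_s\ne\chi).
\]
Lemma~\ref{lem:lr} gives $\Pr(A_s\ne\chi)\ge\E_0q_s-o(1)$. In the proof of Theorem~\ref{thm:lower}(i) we showed that $\frac1n\sum d_sq_s\ge\exp(\int_0^1\ln d-\frac12-o(1))$. Summing over the rounds, applying Yao's principle and letting $\alpha\to0$ completes the proof.
\end{proof}

\subsection{Other Switching Costs}

If each switch costs a fixed amount $\nu>0$, both constants in Theorem~\ref{thm:main} are multiplied by $\nu^{1/3}$. Indeed, multiply both choices of $S$ by $\nu^{-2/3}$. In the lower bound we then have $\Gamma/S\to4\nu/3$, and the telescoping inequality holds with $\nu M_s$ in place of $M_s$, giving $(2-o(1))\nu S$. The upper bound becomes $(3+o(1))\nu S$.

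\subsection{Tradeoff between Loss and Switches}

Under \eqref{eq:regime}, Theorem~\ref{thm:budget} identifies the logarithm hidden in the rate of \citet{at}. It changes form at $S=k^{1/3}T^{2/3}$. Informally, $L$ counts the time scales on which a switch is informative, and the longest of these is the typical time $T/S$ between switches. Above the threshold, all shorter scales are useful. Below it, the adversary can afford to give each action its own noise on stretches of about $\eps T/S$ rounds, because the player has too few switches to profit from that noise. Only the scales between $\eps T/S$ and $T/S$ remain.

\section{Summary}

For many actions, we located the minimax regret of the bandit problem with switching costs to within a factor smaller than $4/3$. For a switching budget and losses bounded in mean square, we found the regret up to a factor of $1+o(1)$.

The ratio left in Theorem~\ref{thm:main} has two sources. A factor $(\pi/2)^{1/3}$ comes from turning a Gaussian process into binary losses. A factor $(3/2)^{1/3}$ arises because a player facing our adversary may stop switching once he has found the good action, while our player plans to spend his whole budget. Removing either factor, and finding the constant for a fixed number of actions, are open problems.

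\end{document}
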